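\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Symmetry Simplifies the Analysis of\\ Behavioral Cloning from Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Behavioral cloning from observation (BCO) imitates action-free demonstrations by labeling them with a learned inverse dynamics model. Robertson and Walter bounded its sample complexity when the model and the policy are trained concurrently. Their argument replaces the training loop by a nonlinear differential equation and integrates it. We prove their bound, in their model, by counting. The relative probability that they use to recognize on-policy samples treats the robot and the expert symmetrically. This forces every recurrent policy to collect useful data at least half as fast as the expert, and the bound follows at once, even without its logarithmic term. For labeling rules that lack this symmetry, a second short count gives the bound with the logarithm. Both arguments apply to the discrete training loop and have explicit constants.
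\end{abstract}

\section{Introduction}

A robot that watches an expert sees states but usually not actions. BCO~\cite{torabi} fills in the actions with an inverse dynamics model, fitted to the robot's own experience, and clones the result. Repeating these steps creates a feedback loop: a better policy collects more relevant experience, which in turn gives better labels.

\citet{rw} quantified this feedback. Let $K=\lVert M^*\rVert_K$ be the complexity of the true inverse dynamics model, and let $u$ measure the cost of recovering from a mistake. Suppose that a labeled set $D_0$ gives an initial policy of error $\epsilon_0$ that is \emph{recurrent}, meaning that $\epsilon_0<1/u$. Their main result~\cite[Theorem 4.10]{rw} is that concurrent training reaches error $\epsilon$ after collecting data $D_1$ with
\begin{equation}\label{eq:main}
|D_0|+|D_1| = O\!\left(u^2K\log\frac{1/\epsilon-u}{1/\epsilon_0-u}+\frac{K}{\epsilon^2}\right).
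\end{equation}
They estimate that a policy of error $\epsilon$ collects useful samples at rate at least $1-u\epsilon$. This estimate can start arbitrarily close to zero, so they have to follow its growth. They let the batch size tend to zero, separate the resulting differential equation, integrate it by substitution and partial fractions, and estimate the solution. The passage to the limit is treated as an approximation, with no error bound.

Our observation is that, when samples are labeled by relative probability, the rate is never small. It is at least $1-u\epsilon/2$, which exceeds $1/2$ for every recurrent policy. The $K/\epsilon^2$ useful samples that are needed therefore arrive within $2K/\epsilon^2$ interactions, and there is no recursion to solve.

The labeling rule is described in~\cite{rw} in words rather than by a formula. So that~\eqref{eq:main} does not depend on our reading of it, we also prove the bound from the estimate $1-u\epsilon$ alone. This takes one elementary inequality and a count of two kinds of rounds. No result of~\cite{rw} is used as a lemma.

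\section{Related Work}

\citet{torabi} introduced BCO and its iterated form BCO($\alpha$). The closest work to ours is~\cite{rw}, from which we take the problem, the model, and the idea of measuring on-policy data by a cost function. We know of no other proof of~\eqref{eq:main}. \citet{sun} give guarantees for a different, adversarial algorithm that learns from observations. \citet{morin} study why inverse dynamics models can be easier to learn than policies, in an offline setting with no feedback loop.

Our ingredients are classical. Theorem~\ref{thm:ross} is due to \citet[Theorem 2.2]{ross}, and its proof is the performance difference argument of \citet{kakade}. \citet{swamy} stress that recoverability depends on the costs being measured as well as on the expert, so we name the cost in our assumption. The relative probability is the optimal discriminator of adversarial learning~\cite{gan,gail}. The symmetric integral in~\eqref{eq:symmetry} is familiar as the limiting nearest-neighbor error for two equally likely classes~\cite{cover}. Our contribution is to use this symmetry inside the on-policy bound.

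Our second argument separates additive from multiplicative progress. This is a standard idea in drift analysis~\cite{lengler,doerr}, although we need none of the theorems of that subject.

\section{Preliminaries}

\subsection{Notation}

Consider a Markov decision process with horizon $T$, a fixed initial distribution, and a deterministic expert $\pi^*$. The error of a policy $\pi$ is
\[
e(\pi)=\frac1T\sum_{t=1}^T \mathbb{P}_\pi\bigl(a_t\ne\pi^*(s_t)\bigr).
\]
A \emph{sample} is a transition $(s_t,s_{t+1})$, and $d_\pi$ is its distribution under $\pi$ at a uniformly random time. The proofs are the same if samples are states or state-action pairs. For a cost $C$ on samples with values in $[0,1]$, put
\[
J_C(\pi)=T\,\mathbb{E}_{d_\pi}[C],\qquad S_C(\pi)=T-J_C(\pi).
\]
We read $C$ as the probability of labeling a sample ``non-expert''. Then $S_C(\pi)$ is the expected number of samples per episode that are labeled ``expert''.

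\subsection{The Off-Policy Problem}

Let $V_t(s)$ be the expert's expected cost over steps $t,\dots,T$ from state $s$, with $V_{T+1}=0$. The extra cost of taking action $a$ before returning control to the expert is
\[
A_t(s,a)=\mathbb{E}\bigl[C(s,s')+V_{t+1}(s')\mid s,a\bigr]-V_t(s).
\]
This is the difference of $Q$-values in~\cite{rw,ross}. Call the pair $(\pi,C)$ \emph{$u$-recoverable} if $A_t(s_t,a_t)\le u/2$ almost surely under $\pi$, for every $t$. We also admit the averaged alternative $\mathbb{E}_\pi[A_t(s_t,a_t)]\le u\,e(\pi)/2$ for every $t$, which~\cite{rw} assumes for continuous actions. Under that alternative the expert may be stochastic and $e$ may be any measure of error.

\begin{theorem}[\citet{ross}]\label{thm:ross}
If $(\pi,C)$ is $u$-recoverable, then $J_C(\pi)\le J_C(\pi^*)+\frac12uT\,e(\pi)$.
\end{theorem}

The appendix includes the short proof.

\section{Theoretical Analysis}

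\subsection{Assumptions}

Training starts from a policy $\pi_0$ learned from $D_0$. In round $k=0,1,\dots$, the robot collects $\alpha>0$ samples with $\pi_k$ and adds them to its data. It then refits the inverse dynamics model, relabels the demonstrations, and clones them to obtain $\pi_{k+1}$. We now spell out the model of this loop that is used in~\cite{rw}.

\subsubsection{Recoverability}

The samples of a policy $\pi$ are labeled by a cost $C_\pi$. In~\cite[Sections 4.1.1 and 4.2]{rw} this cost is described as the relative probability that a sample came from the robot rather than the expert. The calculation there uses only recoverability and the value $T/2$ for the expert's cost. We cover both the description and the calculation.

\begin{definition}
The labels are \emph{relative} if, for each $\pi$,
\[
C_\pi=\frac{p}{p+q},
\]
where $p$ and $q$ are densities of $d_\pi$ and $d_{\pi^*}$ with respect to a common measure. Where $p+q=0$, any value in $[0,1]$ is allowed. The labels are \emph{general} if we require only that $J_{C_\pi}(\pi^*)\le T/2$.
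\end{definition}

\begin{assumption}\label{as:recover}
For some $u>0$, every pair $(\pi_k,C_{\pi_k})$ is $u$-recoverable.
\end{assumption}

\subsubsection{Learnability}

When the expert is compared with itself, half of its samples are labeled ``expert''. The rate at which $\pi$ collects useful samples, measured against this baseline, is
\[
\rho(\pi)=\frac{S_{C_\pi}(\pi)}{T/2}\ \ge 0 .
\]
This is the reciprocal of the ratio bounded in~\cite[Theorem 4.7]{rw}.

\begin{assumption}\label{as:learn}
Define the effective sample sizes by $N_0=|D_0|=K/\epsilon_0^2$ and
\[
N_{k+1}=N_k+\alpha\,\rho(\pi_k).
\]
Then $e(\pi_k)\le\sqrt{K/N_k}$ for every $k$.
\end{assumption}

This is the starting point of the proof of~\cite[Theorem 4.10]{rw}, where $\rho$ is replaced by its lower bound. It combines a kernel generalization rate with an unlimited supply of unlabeled demonstrations, and it credits each batch with its expected number of useful samples. Here, as there, it is a modeling assumption and is not derived from a bound for independent data. Our proofs work for any $K>0$, so constants and confidence terms may be absorbed into $K$.

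\subsection{On-Policy Bound}

With relative labels, the expert is mistaken for the robot exactly as often as the robot is mistaken for the expert. The quantity that we want to bound therefore appears on both sides of Theorem~\ref{thm:ross}.

\begin{theorem}\label{thm:rate}
Let $(\pi,C_\pi)$ be $u$-recoverable.
\begin{enumerate}
\item[(a)] With relative labels, $\rho(\pi)\ge 1-u\,e(\pi)/2$.
\item[(b)] With general labels, $\rho(\pi)\ge 1-u\,e(\pi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $C=C_\pi$. Theorem~\ref{thm:ross} says that
\begin{equation}\label{eq:sum}
S_C(\pi)+J_C(\pi^*)\ \ge\ T\bigl(1-u\,e(\pi)/2\bigr).
\end{equation}
With relative labels the two terms on the left are equal:
\begin{equation}\label{eq:symmetry}
S_C(\pi)=T\int_{p+q>0}\frac{pq}{p+q}=J_C(\pi^*).
\end{equation}
The left side of~\eqref{eq:sum} is then $T\rho(\pi)$, which proves (a). With general labels it is at most $T\rho(\pi)/2+T/2$, which proves (b).
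\end{proof}

Part (b) is the estimate of~\cite{rw}. Part (a) differs from it only by a factor of two, but that factor keeps the rate above $1/2$ throughout the recurrent range.

\subsection{Iterative BCO}

Stop training at the first $m$ with $N_m\ge K/\epsilon^2$. At that point $e(\pi_m)\le\epsilon$, and the robot has collected $|D_1|=m\alpha$ samples.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:recover} and~\ref{as:learn} hold and that $0<\epsilon<\epsilon_0<1/u$. Put
\[
R=\frac{1/\epsilon-u}{1/\epsilon_0-u}>1 .
\]
For every batch size $\alpha>0$, training stops, and the following bounds hold.
\begin{enumerate}
\item[(a)] With relative labels,
\[
|D_1|\le 2K\bigl(\epsilon^{-2}-\epsilon_0^{-2}\bigr)+\alpha .
\]
\item[(b)] With general labels,
\[
|D_1|\le 2\max\{4u^2K,\alpha\}\log_2R+4K\bigl(\epsilon^{-2}-\epsilon_0^{-2}\bigr)+\alpha .
\]
\end{enumerate}
In particular, in either case and for every $\alpha\le4u^2K$,
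\begin{equation}\label{eq:explicit}
|D_0|+|D_1|\le 8u^2K\log_2R+8K/\epsilon^2 .
\end{equation}
\end{theorem}

Inequality~\eqref{eq:explicit} is~\eqref{eq:main} with an explicit constant.\footnote{We use the statement in the body of~\cite{rw}. The restatement in its appendix displays a different expression, with undefined parameters $\beta$ and $L$, but the derivation that follows it arrives at~\eqref{eq:main}.} It is uniform as $\alpha\to0$, which is the only regime treated by the original argument. Some upper limit on $\alpha$ is necessary, because $|D_1|\ge\alpha$.

Part (a) holds because every round adds at least $\alpha/2$ effective samples. In part (b), every round either adds a fixed amount to the surplus $N_k-u^2K$ or multiplies it by a fixed factor. The two proofs are independent of each other and are written out in the appendix.

\subsection{BCO vs.\ BC}

The same learning curve gives behavioral cloning (BC) error $\epsilon$ from $\lVert\pi^*\rVert_K/\epsilon^2$ expert labels, where $\lVert\pi^*\rVert_K$ is the complexity of the expert policy. With relative labels, Theorem~\ref{thm:main}(a) gives BCO that error from at most $2\lVert M^*\rVert_K/\epsilon^2+\alpha$ samples, of which only $|D_0|$ need expert actions. Apart from the last batch, the ratio of these guarantees is $2\lVert M^*\rVert_K/\lVert\pi^*\rVert_K$, however close $\epsilon_0$ is to $1/u$.

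\section{Discussion}

The sample complexity bound of~\cite{rw} needs neither a continuum limit nor a differential equation. With relative labels it follows from one telescoping sum and the identity~\eqref{eq:symmetry}, and its divergence at $\epsilon_0=1/u$ disappears. In that case even a single batch of $2K/\epsilon^2$ samples suffices, so these bounds do not explain the benefit of frequent retraining within the recurrent range. With general labels, the logarithm counts the doublings of a small initial surplus. Like the original theorem, both conclusions are conditional on Assumption~\ref{as:learn}, and we do not address which learners and environments satisfy it.

\section{Appendix}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:ross}]
Along an episode of $\pi$, the values telescope:
\[
\sum_{t=1}^T\mathbb{E}_\pi[A_t(s_t,a_t)]
=\mathbb{E}_\pi\sum_{t=1}^T\bigl(C(s_t,s_{t+1})+V_{t+1}(s_{t+1})-V_t(s_t)\bigr)
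=J_C(\pi)-J_C(\pi^*).
\]
The term $A_t(s_t,a_t)$ vanishes when $a_t=\pi^*(s_t)$ and is at most $u/2$ otherwise, so the left side is at most $\frac12uT\,e(\pi)$. Under the averaged alternative, this last bound is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Since $N_k$ never decreases, $e(\pi_k)\le\epsilon_0<1/u$ for all $k$. Theorem~\ref{thm:rate}(a) gives $\rho(\pi_k)\ge1/2$, and hence $N_k\ge N_0+k\alpha/2$. This reaches $K/\epsilon^2$ as soon as $k\alpha\ge2(K/\epsilon^2-N_0)$. Rounding up to a whole batch costs at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $c=u^2K$ and $b=\max\{4c,\alpha\}$. The surplus $g_k=N_k-c$ starts at $g_0>0$, never decreases, and has to reach $G=K/\epsilon^2-c$. Theorem~\ref{thm:rate}(b) and the inequality $1-x\ge(1-x^2)/2$ give
\begin{equation}\label{eq:step}
g_{k+1}-g_k\ \ge\ \alpha\Bigl(1-\sqrt{c/N_k}\Bigr)\ \ge\ \frac{\alpha\,g_k}{2(g_k+c)} .
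\end{equation}
The first inequality, taken with equality, is exactly the recursion displayed in~\cite{rw}, so what follows applies to that recursion as well.

By~\eqref{eq:step}, a round with $g_k\ge c$ adds at least $\alpha/4$ to the surplus. A round with $g_k<c$ multiplies it by at least $1+\alpha/b\ge2^{\alpha/b}$, where we use $\alpha/b\le1$. As long as the surplus is below $G$, the completed rounds of these two kinds have therefore used at most $4(G-g_0)$ and $b\log_2(G/g_0)$ samples, respectively. So training stops, and including the final round,
\[
|D_1|\le4(G-g_0)+b\log_2(G/g_0)+\alpha .
\]
Here $G-g_0=K(\epsilon^{-2}-\epsilon_0^{-2})$, and
\[
\frac{G}{g_0}=R\cdot\frac{1/\epsilon+u}{1/\epsilon_0+u}\le R^2,
\]
because adding $2u$ to the numerator and denominator of $R>1$ decreases it.
\end{proof}

Finally, \eqref{eq:explicit} follows from either part by adding $|D_0|=K/\epsilon_0^2$ and using $\alpha\le4u^2K<4K/\epsilon^2$.

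\end{document}
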